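\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\sc Proof:}}{\strut\hfill$\Box$\medskip}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{Terminal Limits of Optimal Investment Stopping Problems in L\'evy Markets:\\
Two Assets Realize Every Subfair Casino}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
For a manager who chooses a portfolio and a stopping time in a Black-Scholes market, Guan, Li, Xu and Yi showed that the value function tends at maturity to the concave hull of an option-type payoff. We determine how far this result extends to frictionless exponential L\'evy markets with nonnegative wealth. The market is assumed to have an equivalent L\'evy martingale measure satisfying a moment condition. Payoffs are nonnegative, continuous, nondecreasing and of sublinear power growth. With two or more risky assets, the maps from payoff to terminal limit are \textit{exactly} the optimal gambling envelopes of the fair and subfair casinos of Dubins and Savage. With one risky asset, they are exactly the envelopes of a smaller class, which we call lottery casinos. Each map is realized with any prescribed mean and nondegenerate covariance of returns, and with arbitrarily small jumps. In particular, the terminal limit of the option-type payoff can be \textit{strictly convex} where it exceeds the payoff, and the optimal probability of reaching a goal can converge to a \textit{singular} function.

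\bigskip
\noindent{\bf Keywords}: Optimal investment; Optimal stopping; Nonconcave utility; Face-lift; L\'evy process; Casino inequality.

\bigskip
\noindent{\bf Mathematics Subject Classification.} 60G40; 60G51; 91A60; 91G10; 93E20.
\end{abstract}

\section{Introduction}

Nonconcave objectives arise when a manager is paid with options, as in Carpenter (2000), or has to reach a target by a deadline, as in Browne (1999). Such a manager takes very large positions shortly before maturity. The value function $V(x,t)$ may then be discontinuous at the terminal time $T$, and the terminal condition for its HJB equation has to be found. Guan-Li-Xu-Yi (2015, Lemma 2.1) did this for a mixed investment and stopping problem in a Black-Scholes market. For the payoff
\begin{equation}\label{g}
g(x)=\frac1\gamma\big[(x-b)^++K\big]^\gamma,\qquad 0<\gamma<1,\quad b,K>0,
\end{equation}
they proved that $V(x,T-)=\varphi(x)$, the concave hull of $g$. Their dual transformation and their classification of the free boundaries start from this identity.

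Later work has examined the effect of trading frictions. Bian-Chen-Xu (2019) showed that concavification survives one-sided portfolio bounds, and Dai-Kou-Qian-Wan (2022) showed that it fails under two-sided bounds. Qian-Yang (2023) found the terminal behavior under proportional transaction costs, where a continuous payoff is its own limit. For controlled diffusions, the terminal condition is governed by the set on which the Hamiltonian is finite (see Pham (2009, Section 4.3.2)). Larsen-Soner-\v{Z}itkovi\'c (2016) found a different terminal discontinuity, caused by an unspanned endowment under concave utility.

Our question is suggested by the proof of Guan-Li-Xu-Yi (2015). Its upper bound rests on a pricing kernel, its lower bound on unlimited leverage, and the answer contains no market parameter. So what can $V(x,T-)$ be in a frictionless, arbitrage-free market with stationary independent returns? With jumps, solvency restricts the portfolio to a convex set (see Kardaras (2009) and Nutz (2012)). This set may be unbounded with a curved boundary, so that different levels of leverage give access to different gambles. We show that the payoff and its concave hull are the two extremes of a large family of possible limits, and we identify that family.

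The answer is stated in terms of the casinos of Dubins-Savage (1965). A \textit{bet} is a random variable $\xi\ge-1$ with $E\xi\le0$, and a \textit{casino} $\Gamma$ is a nonempty set of bets. A gambler with fortune $x$ may stake any $s\in[0,x]$ on any $\xi\in\Gamma$ and move to $x+s\xi$. The \textit{envelope} $\cE_\Gamma U$ is the smallest nondecreasing majorant of the payoff $U$ whose expectation no such move can raise. Under the standing assumptions of Section 2.1, the paper has three main results. Firstly, in every market there is a casino $\Gamma$ such that
\begin{equation}\label{main}
V(x,T-)=\cE_\Gamma U(x)\qquad\text{for all payoffs $U$ and all $x\ge0$},
\end{equation}
and \textit{every} casino occurs with two risky assets. The market can be given the mean and covariance of any nondegenerate Black-Scholes model, and jumps as small as we wish. Secondly, with one risky asset the possible limits are precisely the envelopes of lottery casinos, in which losses accrue continuously (see Theorem \ref{thm:class} for both statements). Thirdly, for the payoff \eqref{g}, the set where $V(\cdot,T-)>g$ is always empty or a single interval $(0,x_*)$. However, on this interval the limit can be $g(0)+Cx^d$ with any $d\ge1$ (see Theorem \ref{thm:g}). For the goal-reaching problem we find all continuous limits, and they include the singular function of bold play (see Theorem \ref{thm:goal}).

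Continuous-time casinos were studied by Pestien-Sudderth (1988), who take the available controls as given. Here neither a house edge nor a trading constraint is imposed: all assets are fairly priced, and the edge results from the condition that wealth stays nonnegative. We borrow from the universal laws of Doeblin (1940) the idea of placing a dense sequence of distributions on widely separated scales. That idea does not suffice for bets with sudden losses, because a position suited to one scale is ruined by a loss on the preceding scale. The additional ingredient is a second asset which insures against these losses, and whose premium equals the required house edge on every scale.

Section 2 sets up the model and gives a test for the fixed points of the terminal limit. Section 3 associates a casino with each market. Section 4 constructs a market for each casino and states the classification. Section 5 returns to the payoff \eqref{g} and treats goal reaching. Section 6 concludes.

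\section{Model Formulation}

\subsection{The manager's problem}

There are a riskless asset with interest rate $r\ge0$ and $n$ risky assets with prices
\[
\frac{dS_{i,t}}{S_{i,t-}}=r\,dt+dR_{i,t},\qquad i=1,\dots,n.
\]
Here $R$ is a L\'evy process under $P$ with $\Delta R_i>-1$, and the filtration is the augmented one generated by $R$. The word \textit{market} always includes the following assumption.

\medskip
\noindent{\bf (A)} {\sl There is $Q\sim P$ under which $(R_t)_{t\le T}$ is a L\'evy process and a martingale, and $dP/dQ\in L^p(Q)$ for every $1\le p<\infty$.}
\medskip

\noindent
This excludes arbitrage, and it holds in the model of Guan-Li-Xu-Yi (2015). Let $c$ and $\nu$ be the Gaussian matrix and the L\'evy measure of $R$ under $Q$. For quantities defined from $R$, the symbol $E$ means expectation under $Q$.

A strategy $\pi$, the vector of amounts held in the risky assets, is admissible if it is predictable and $R$-integrable and the wealth
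\[
dX_t=rX_t\,dt+\pi_t'\,dR_t,\qquad X_0=x,
\]
stays nonnegative. Then $e^{-rt}X_t$ is a local martingale, and hence a supermartingale, under $Q$ (Ansel-Stricker (1994)).

Let $\cG$ be the set of continuous nondecreasing $U:[0,\infty)\to[0,\infty)$ such that $U(x)\le C(1+x^\gamma)$ for some $C$ and some $\gamma\in(0,1)$. Payoffs belong to $\cG$ unless we say otherwise. Given a discount rate $\beta\ge0$, and using time homogeneity, we write the value function as
\begin{equation}\label{value}
V(x,t)=\sup_{\pi,\ \tau\le T-t}E^P\big[e^{-\beta\tau}U(X_\tau)\big],
\end{equation}
where $\pi$ is admissible and $\tau$ is a stopping time.

\subsection{The limit at the terminal time $T$}

Let $\cY_h$ consist of the variables $1+\int_0^h\pi'dR$ for which $1+\int_0^\cdot\pi'dR\ge0$ on $[0,h]$. These sets increase with $h$, and their members satisfy $Y\ge0$ and $EY\le1$. Define
\[
\cT_hU(x)=\sup_{Y\in\cY_h}EU(xY),\qquad \cT U=\lim_{h\downarrow0}\cT_hU\ \ge U.
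\]
We call $\cT$ the \textit{terminal operator} of the market. If $Y\ge0$ and $EY\le1$, then
\begin{equation}\label{UI}
E\big[U(xY);\,Y>N\big]\le C\big(N^{-1}+x^\gamma N^{\gamma-1}\big).
\end{equation}
Over this class of $Y$, the functions $x\mapsto EU(xY)$ are therefore equicontinuous on compact sets, and $EU(xY)$ is continuous under convergence of $Y$ in law. In particular $\cT_hU$ and $\cT U$ belong to $\cG$.

\begin{lemma}\label{lem:T}\sl
For $U\in\cG$ we have $V(x,T-)=\cT U(x)$ and $\cT(\cT U)=\cT U$.
\end{lemma}

\begin{proof}
Zero wealth is absorbing, so let $x>0$. A strategy can be set to zero after a stopping time. Hence
\[
e^{-\beta h}\sup_{Y\in\cY_h}E^PU(xY)\le V(x,T-h)\le\sup_{Y\in\cY_h}E^PU(e^{rh}xY).
\]
Let $Z$ be the density process of $P$ with respect to $Q$. For $Y\in\cY_h$, H\"older's inequality gives
\[
|E^PU(yY)-EU(yY)|\le C(1+y^\gamma)\,\|Z_h-1\|_{L^{1/(1-\gamma)}(Q)}.
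\]
The norm tends to zero as $h\downarrow0$, by (A), backward martingale convergence and Blumenthal's zero-one law. Together with equicontinuity this proves the first assertion.

Next fix $Y\in\cY_h$ and $N,\varepsilon>0$. By equicontinuity there are a finite partition of $[0,N]$ into intervals $I_j$, and $Y_j\in\cY_h$, with $EU(yY_j)\ge\cT_hU(y)-\varepsilon$ on $I_j$. Follow the strategy of $Y$ until time $h$. On $\{xY\in I_j\}$, continue with $Y$ times the strategy of $Y_j$, applied to the independent increments $R_{h+\cdot}-R_h$. This shows
\[
\cT_{2h}U(x)\ge E\big[\cT U(xY);\,xY\le N\big]-\varepsilon .
\]
Thus $\cT_{2h}U\ge\cT_h(\cT U)\ge\cT U$, and we let $h\downarrow0$.
\end{proof}

\subsection{The HJB operator}

The positions that are solvent at wealth $x\ge0$ form the set
\[
\Pi(x)=\{\pi\in\mathbb R^n:\ x+\pi'z\ge0\ \text{ for $\nu$-a.e. }z\}.
\]
Put $\psi(y)=y^2\wedge|y|$, and for $\pi\in\Pi(x)$ define
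\begin{align*}
\cA^\pi u(x)&=\tfrac12\pi'c\pi\,u''(x)+\int\big[u(x+\pi'z)-u(x)-u'(x)\pi'z\big]\,\nu(dz),\\
D(\pi)&=\pi'c\pi+\int\psi(\pi'z)\,\nu(dz).
\end{align*}
The function $D$ is locally bounded because $R$ is a $Q$-martingale. If $u'$ and $u''$ are bounded, then
\begin{equation}\label{AD}
|\cA^\pi u(x)|\le C_u\,D(\pi).
\end{equation}
Let $\cS$ be the set of $u\in\cG\cap C^\infty[0,\infty)$ that are constant for large $x$. When needed, we extend $u\in\cS$ to a smooth function on $\mathbb R$ whose derivative has compact support.

\begin{lemma}\label{lem:test}\sl
Let $u\in\cS$.

\noindent{\rm(a)} Suppose that, for all $N,\delta>0$, the quantity $\cA^\pi u(x)-\delta D(\pi)$ is bounded above over $0\le x\le N$ and $\pi\in\Pi(x)$. Then $\cT u=u$.

\noindent{\rm(b)} Suppose that $\cT u=u$. If $x\ge0$, $\pi_k\in\Pi(x)$, $d_k\to\infty$ and $D(\pi_k)=O(d_k)$, then
\[
\limsup_{k\to\infty}\ \cA^{\pi_k}u(x)/d_k\le0 .
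\]
\end{lemma}

\begin{proof}
(a) Let $u$ be constant on $[N,\infty)$, and put $v(x)=u(x)+\varepsilon(1-e^{-x})$. Since $e^{-y}-1+y\ge\psi(y)/3$ for all real $y$,
\[
\cA^\pi v(x)\le\cA^\pi u(x)-\tfrac13\varepsilon e^{-N}D(\pi)\le C_\varepsilon,
\qquad 0\le x\le N,\quad\pi\in\Pi(x).
\]
Let $X=x+\int\pi'dR\ge0$. There are no jumps with $X_{t-}+\pi_t'\Delta R_t<0$, so the compensator of their number vanishes. That is, $\pi_t\in\Pi(X_{t-})$ for $dt\otimes dQ$-almost every point. Let $\sigma=h\wedge\inf\{t:X_t\ge N\}$. By It\^o's formula, $v(X_{t\wedge\sigma})-C_\varepsilon(t\wedge\sigma)$ is a bounded local supermartingale. Since $u$ attains its maximum on $[N,\infty)$,
\[
Eu(X_h)\le Eu(X_\sigma)\le v(x)+C_\varepsilon h .
\]
Hence $\cT u\le u+\varepsilon$ for every $\varepsilon>0$.

(b) Suppose that $\cA^{\pi_k}u(x)\ge2ad_k$ along a subsequence, with $a>0$. By \eqref{AD} applied to $u'$, there is $\delta>0$ such that $\cA^{\pi_k}u\ge ad_k$ on $[x,x+2\delta]$ along this subsequence. Put $y=x+\delta$ and $X=y+\pi_k'R$. Let $\tau_k$ be the minimum of $\theta/d_k$ and the exit time of $X$ from $(x,x+2\delta)$, where $\theta>0$. Since $\pi_k\in\Pi(x)$, the stopped process is nonnegative.

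Take a smooth $f\ge0$ with $f(y)=0$ and $f=1$ outside $(x,x+2\delta)$. Dynkin's formula and \eqref{AD} give $Q(\tau_k<\theta/d_k)\le Ef(X_{\tau_k})\le C\theta$, with $C$ independent of $k$ and $\theta$. Choose $\theta$ so that $C\theta\le1/2$. Then
\[
Eu(X_{\tau_k})\ge u(y)+ad_kE\tau_k\ge u(y)+a\theta/2 .
\]
As $\theta/d_k\to0$, this contradicts $\cT u(y)=u(y)$.
\end{proof}

\section{Casino Problem}

Recall that a bet is a random variable $\xi\ge-1$ with $E\xi\le0$, and that a casino is a nonempty set of bets. Only the laws of the bets matter. A nondecreasing function $u:[0,\infty)\to[0,\infty)$ is \textit{$\Gamma$-excessive} if
\[
Eu(x+s\xi)\le u(x)\qquad\text{for all }0\le s\le x,\ \xi\in\Gamma .
\]
Nonnegative concave functions are excessive. Excessivity is preserved by nonnegative linear combinations, infima and finite pointwise limits, and by $u\mapsto u(a+\lambda\,\cdot)$ for $a,\lambda\ge0$. So every nondecreasing $U\ge0$ of at most linear growth has a smallest excessive majorant $\cE_\Gamma U$, which lies between $U$ and its concave hull.

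If $\rho_\delta$ is a smooth probability density supported in $(0,\delta)$, we call $\int u(\cdot+y)\rho_\delta(y)\,dy$ a \textit{mollification} of $u$. It majorizes $u$, is excessive when $u$ is, and tends to $u(x+)$ as $\delta\downarrow0$.

\begin{lemma}\label{lem:smooth}\sl
The operator $\cE_\Gamma$ maps $\cG$ into $\cG$. If two casinos have the same excessive functions in $\cS$, then their envelopes agree on $\cG$.
\end{lemma}

\begin{proof}
Let $U\in\cG$ and $u=\cE_\Gamma U$. The bound $C(1+x^\gamma)$ is concave, so it passes to $u$. Given $\varepsilon>0$, we have $U(\lambda x)\le U(x)+\varepsilon(1+x)$ for all $x$ when $\lambda>1$ is close to $1$. Minimality gives the same inequality for $u$, so $u$ is continuous on $(0,\infty)$. The affine majorants $U(0)+\varepsilon+C_\varepsilon x$ give continuity at $0$.

For $0<M<\sup u$, the mollifications of $u\wedge M$ are excessive members of $\cS$. Letting $M\uparrow\sup u$ and $\delta\downarrow0$, we see that $u$ is also excessive for the second casino (the case $u=0$ is trivial). Exchanging the two casinos finishes the proof.
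\end{proof}

Given a market, let $\Gamma_R$ be the set of limits in law of $Y_k-1$, where $Y_k\in\cY_{h_k}$ and $h_k\to0$. By Fatou's lemma it is a casino.

\begin{theorem}\label{thm:casino}\sl
For every market and every $U\in\cG$,
\begin{equation}\label{onebet}
\cT U(x)=\max_{\xi\in\Gamma_R}EU(x+x\xi)=\cE_{\Gamma_R}U(x).
\end{equation}
A function $u\in\cG$ is $\Gamma_R$-excessive if and only if $\cT u=u$.
\end{theorem}

\begin{proof}
The laws of the members of $\cY_T$ are tight, so the first equality follows from \eqref{UI}. Scaling down a strategy shows that $\theta\xi\in\Gamma_R$ whenever $\xi\in\Gamma_R$ and $0\le\theta\le1$. This gives the last assertion. By Lemma \ref{lem:T}, $\cT U$ is then an excessive majorant of $U$. Conversely, $\cT U\le\cT(\cE_{\Gamma_R}U)=\cE_{\Gamma_R}U$.
\end{proof}

More can be said for one asset. A \textit{prize} is a random variable $\zeta\ge0$ with $E\zeta\le1$. Let $\ee$ be an independent exponential variable of mean $1$, and for $a>0$ put
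\[
\xi_{\zeta,a}=\begin{cases}a(\zeta-\ee),& a\ee<1,\\ -1,& a\ee\ge1.\end{cases}
\]
The gambler pays at rate $a$ until the prize $a\zeta$ arrives or the unit stake is spent. This is a bet, since $E\xi_{\zeta,a}=a(1-e^{-1/a})(E\zeta-1)\le0$. A \textit{lottery casino} is a casino
\[
\Gamma(\Lambda)=\{\xi_{\zeta,a}:\zeta\in\Lambda,\ a>0\},
\]
where $\Lambda$ is a nonempty set of prizes. Write
\[
B_{\zeta,s}u(x)=Eu(x+s\zeta)-u(x)-su'(x).
\]

\begin{lemma}\label{lem:lot}\sl
A function $u\in\cS$ is $\Gamma(\Lambda)$-excessive if and only if $B_{\zeta,s}u\le0$ on $[0,\infty)$ for all $\zeta\in\Lambda$ and $s>0$.
\end{lemma}

\begin{proof}
For a stake $0<y\le x$, integration by parts gives
\[
Eu(x+y\xi_{\zeta,s/y})-u(x)=\int_0^{y/s}e^{-t}\,B_{\zeta,s}u(x-st)\,dt .
\]
Sufficiency follows at once. For necessity, divide by $y$ and let $y\downarrow0$, and then use continuity at $x=0$.
\end{proof}

\begin{theorem}\label{thm:one}\sl
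If $n=1$, then $\cT=\cE_{\Gamma(\Lambda)}$ on $\cG$ for some lottery casino $\Gamma(\Lambda)$.
\end{theorem}

\begin{proof}
Let $\cS_R=\{v\in\cS:\cT v=v\}$. Let $\Lambda$ be the set of prizes $\zeta$ such that $B_{\zeta,s}v\le0$ on $[0,\infty)$ for all $v\in\cS_R$ and $s>0$. It contains $0$, and every $v\in\cS_R$ is $\Gamma(\Lambda)$-excessive. By Lemma \ref{lem:smooth} and Theorem \ref{thm:casino}, it suffices to check the hypothesis of Lemma \ref{lem:test}(a) for each $\Gamma(\Lambda)$-excessive $u\in\cS$.

If it fails, there are $\delta>0$, $x_k\to\bar x$ and $\pi_k\in\Pi(x_k)$ with $\cA^{\pi_k}u(x_k)-\delta D(\pi_k)\to\infty$. By \eqref{AD}, $D(\pi_k)\to\infty$, so $|\pi_k|\to\infty$. We may assume that the $\pi_k$ have one sign. Since the $x_k$ are bounded, solvency then forces $\pi_kz\ge0$ for $\nu$-a.e.\ $z$.

Let $\nu^k$ be the image of $\nu$ under $z\mapsto\pi_kz$. Along a subsequence, the probability measures
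\[
\chi_k(dy)=D(\pi_k)^{-1}\big[c\pi_k^2\,\delta_0(dy)+\psi(y)\nu^k(dy)\big]
\]
converge weakly on $[0,\infty]$ to a probability measure $\chi$. For $f\in\cS$, the quotient
\[
\frac{f(x+y)-f(x)-yf'(x)}{\psi(y)}
\]
extends to a jointly continuous function, with value $f''(x)/2$ at $y=0$ and $-f'(x)$ at $y=\infty$. Hence $\cA^{\pi_k}f/D(\pi_k)$ converges, locally uniformly in $x$, to
\[
\cA f(x)=\tfrac12\chi(\{0\})f''(x)-\chi(\{\infty\})f'(x)
+\int_{(0,\infty)}\frac{f(x+y)-f(x)-yf'(x)}{\psi(y)}\,\chi(dy).
\]
Therefore $\cA u(\bar x)\ge\delta$, while Lemma \ref{lem:test}(b) gives $\cA v\le0$ on $[0,\infty)$ for all $v\in\cS_R$.

The operator $\cA$ generates a nonzero L\'evy process $W$ with no negative jumps and $EW_1\le0$. Let $\tau$ be an independent exponential time of rate $\theta$. The Wiener-Hopf factorization (Bertoin (1996, Chapters VI and VII)) states that $W_\tau$ has the law of $\sup_{t\le\tau}W_t-s\ee$, with independent terms, for some $s=s(\theta)>0$. Put $\zeta=s^{-1}\sup_{t\le\tau}W_t$. It is a prize because $EW_\tau\le0$.

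The resolvent identity now reads $f(x)=E[(f-\theta^{-1}\cA f)(x+s\zeta-s\ee)]$. Applying $1+s\partial_x$ removes the average over $\ee$, and we obtain
\begin{equation}\label{WH}
B_{\zeta,s}f(x)=\theta^{-1}E\big[\cA f(x+s\zeta)\big].
\end{equation}
Thus $B_{\zeta,s}v\le0$ on $[0,\infty)$ for $v\in\cS_R$. Since $\cS_R$ is invariant under dilations, this holds for every value of $s$, so $\zeta\in\Lambda$. Lemma \ref{lem:lot} and \eqref{WH} give $E[\cA u(\bar x+\sup_{t\le\tau}W_t)]\le0$. Letting $\theta\to\infty$ yields $\cA u(\bar x)\le0$, a contradiction.
\end{proof}

\section{The construction and the classification of markets}

Throughout this section fix $\mu\in\mathbb R^n$, a positive definite matrix $\Sigma$ and $\varepsilon>0$. We look for markets with
\begin{equation}\label{match}
c=0,\qquad E^PR_t=\mu t,\qquad \operatorname{Cov}^P(R_t)=\Sigma t,\qquad |\Delta R|\le\varepsilon .
\end{equation}
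The next lemma shows that these conditions leave the small jumps free. We write $e_1,\dots,e_n$ for the standard basis.

\begin{lemma}\label{lem:match}\sl
There are $\delta\in(0,1)$ and $\kappa>1$ with the following property. Let $\nu_*$ be a measure on $\{0<|z|\le\delta\}$ with $\int|z|^2d\nu_*\le\delta$, and let $a\ge\kappa-1$. Then there are a finitely supported measure $\nu_0$ on $\{z_n>0\}$ with $\int z_n\,d\nu_0=a$, and a market satisfying \eqref{match} with $\nu=\nu_0+\nu_*$.
\end{lemma}

\begin{proof}
Put $\eta=\Sigma^{-1}\mu$ and $f(z)=(1-\eta'z)^{-1}$. Decrease $\varepsilon$ so that $\varepsilon<1$ and $\varepsilon|\eta|\le1/2$. Choose $\delta\le\varepsilon$ with $4\delta I\le\Sigma$, and put $\kappa=1+2n\tr\Sigma/\varepsilon$. Then
\[
\Sigma_0=\Sigma-\int zz'f\,d\nu_*\quad\text{satisfies}\quad\tfrac12\Sigma\le\Sigma_0\le\Sigma .
\]
Take an orthonormal basis $(o_i)$ whose members have positive inner product with $\Sigma_0^{1/2}e_n$, and put $v_i=\Sigma_0^{1/2}o_i$. Then $\sum_i v_iv_i'=\Sigma_0$, $v_i'e_n>0$ and $|v_i|^2\le\tr\Sigma$.

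For $0<\rho\le\rho_0=\varepsilon(\tr\Sigma)^{-1/2}$, let $\nu_0$ give mass $\rho^{-2}/f(\rho v_i)$ to each point $\rho v_i$. The integral $\int z_n\,d\nu_0$ is continuous in $\rho$. It is at most $\kappa-1$ at $\rho_0$ and tends to $\infty$ as $\rho\downarrow0$. Choose $\rho$ so that it equals $a$. Note that $\int zz'f\,d\nu=\Sigma$.

Under $Q$, let $R$ be the pure-jump L\'evy martingale with L\'evy measure $\nu$. On the support of $\nu$ we have $2/3\le f\le2$ and $|f(z)-1|\le2|\eta||z|$. By the change of measure theorem for L\'evy processes (Sato (1999, Theorems 33.1 and 33.2)), there is $P\sim Q$ under which $R$ is a L\'evy process with L\'evy measure $f\nu$ and mean rate
\[
\int z(f-1)\,d\nu=\int zz'\eta\,f\,d\nu=\mu .
\]
The logarithm of the density process is a L\'evy process with bounded jumps, so (A) holds.
\end{proof}

Both constructions below use the same scales. Given numbers $\ell_k\ge1$ for $k\ge1$, put $L_0=1$ and
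\begin{equation}\label{scales}
w_k=\frac{\delta}{2^{k+2}k^2\ell_kL_{k-1}^2},\qquad\lambda_k=\frac{\ell_k}{w_k},\qquad L_k=k\lambda_k .
\end{equation}
The $k$-th group of jumps will have scale $w_k$ and rate $\lambda_k$. We have $\lambda_k\ge8L_{k-1}$, and
\begin{equation}\label{facts}
w_kL_{k-1}\le2^{-k},\qquad w_kL_k\ge k,\qquad
L_k^2\sum_{j>k}j^2\lambda_jw_j^2\le\frac\delta4,
\end{equation}
where the last inequality also holds for $k=0$. In particular, for fixed $s>0$ the number $s/w_k$ lies in $[L_{k-1},L_k)$ for all large $k$.

For $n\ge2$ the idea is as follows. On scale $w_k$, the first asset carries a copy of a bet together with the drift that makes it fair. To use this bet and remain solvent, the manager must insure against losses on scale $w_{k-1}$ by holding the last asset. We arrange that the premium cancels the drift. The insurance is fairly priced, but most of its value lies in gains so rare and so large that a sublinear payoff ignores them.

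\begin{lemma}\label{lem:two}\sl
Let $n\ge2$. For every casino $\Gamma$ there is a market satisfying \eqref{match} with $\cT=\cE_\Gamma$ on $\cG$.
\end{lemma}

\begin{proof}
{\bf Step 1: the market.} By separability, there is a sequence $\tilde\xi_k\in\Gamma$ such that every member of $\Gamma$ is the limit in law of a subsequence. Using an independent coin, let $\xi_k=-1$ with probability $1/k$, and $\xi_k=\tilde\xi_k\wedge k$ otherwise. Every member of $\Gamma$ is still a subsequential limit of $(\xi_k)$, and
\[
\xi_k\le\tilde\xi_k,\qquad|\xi_k|\le k,\qquad E|\xi_k|\le2,\qquad m_k:=-E\xi_k\in(0,1].
\]
Put $M_0=1$ and
\[
\ell_k=\kappa M_{k-1}/m_k,\qquad M_k=2^k\ell_k .
\]
Then $M_k\uparrow\infty$ and $\sum_{j\le k}\ell_j\le2\ell_k=2^{1-k}M_k$. With the scales \eqref{scales}, let $\nu_k$ be $\lambda_k$ times the law of
\[
w_k\big(\xi_k\,e_1+M_k^{-1}\xi_k^-\,e_n\big),\qquad \xi_k^-=\max(-\xi_k,0),
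\]
with any mass at the origin removed. Let $\nu_\sharp$ give mass $1/(4n)$ to $\delta e_1$ and to each of the points $\pm\delta e_i$, $1<i<n$. By \eqref{facts}, the measure $\nu_*=\nu_\sharp+\sum_{k\ge1}\nu_k$ satisfies the hypothesis of Lemma \ref{lem:match}. Also $0\le\int z_n\,d\nu_*\le\sum_k2^{-k}=1$. So that lemma gives a market with $\nu=\nu_0+\nu_*$ and
\begin{equation}\label{premium}
\int z_n\,\nu(dz)=\kappa .
\end{equation}
By Lemma \ref{lem:smooth} and Theorem \ref{thm:casino}, it remains to show that $u\in\cS$ is $\Gamma$-excessive if and only if $\cT u=u$.

{\bf Step 2: solvent positions.} Fix $N$, and let $0\le x\le N$ and $\pi\in\Pi(x)$. Write $p$ and $q$ for the first and last coordinates of $\pi$. The atoms of $\nu_\sharp$ give $p\ge-N/\delta$, and they bound the middle coordinates by $N/\delta$ in absolute value. The outcome $\xi_k=-1$ gives
\begin{equation}\label{solv}
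w_kp-x\le w_kq/M_k\qquad\text{for every }k\ge1 .
\end{equation}
Hence $q$ is bounded below, and $|\pi|\to\infty$ forces $q\to+\infty$. Since $M_k\to\infty$, we then have $|p|=o(q)$. Any atom of $\nu_0$ now shows that
\begin{equation}\label{Dlow}
D(\pi)\ge c_0q\quad\text{for large $q$, with }c_0>0 .
\end{equation}
If $L_{k-1}\le p<L_k$ and $k\ge2$, then \eqref{facts} and \eqref{solv} with index $k-1$ give
\begin{equation}\label{insure}
q\ge M_{k-1}\,p\,\Big(1-\frac N{k-1}\Big).
\end{equation}

{\bf Step 3: expansion of the operator.} Fix $u\in\cS$, and consider any sequence of pairs $(x,\pi)$ as in Step 2 with $q\to\infty$. By \eqref{premium},
\[
\cA^\pi u(x)+\kappa qu'(x)=\int\big[u(x+\pi'z)-u(x)-u'(x)(\pi'z-qz_n)\big]\,\nu(dz).
\]
The finite measure $\nu_0+\nu_\sharp$ contributes $O(1+|p|)=o(q)$, because $u$ is bounded. The contribution of $\nu_j$ differs from
\[
J_j=\lambda_jE\big[u(x+w_jp\xi_j)-u(x)-u'(x)w_jp\xi_j\big]
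\]
by at most $C\lambda_j\min(1,w_jq/M_j)=C\min(\lambda_j,2^{-j}q)$. By dominated convergence, these errors sum to $o(q)$. Therefore
\begin{equation}\label{exp1}
\cA^\pi u(x)=-\kappa qu'(x)+\sum_{j\ge1}J_j+o(q),\qquad
|J_j|\le C\min\big(\ell_j|p|,\ j^2\lambda_jw_j^2p^2\big).
\end{equation}

Suppose also that $p\to\infty$, and define $k\to\infty$ by $L_{k-1}\le p<L_k$. By \eqref{facts} and \eqref{insure},
\[
\sum_{j>k}|J_j|\le C,\qquad\sum_{j<k}|J_j|\le C2^{-k}M_{k-1}p=o(q).
\]
In $J_k$ we have $-\lambda_kw_kE\xi_k=\ell_km_k=\kappa M_{k-1}$. This yields the main expansion
\begin{equation}\label{exp2}
\cA^\pi u(x)=\lambda_k\big[Eu(x+w_kp\xi_k)-u(x)\big]-\kappa u'(x)\,(q-M_{k-1}p)+o(q).
\end{equation}

{\bf Step 4: the market offers no more than the casino.} Let $u\in\cS$ be $\Gamma$-excessive. We claim that $\limsup\cA^\pi u(x)/q\le0$ along every sequence in Step 3. Passing to a subsequence, we may assume that $p$ is bounded or tends to $\infty$. In the first case $\sum_j|J_j|$ is bounded, so the claim follows from \eqref{exp1} and $u'(x)\ge0$.

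In the second case put $s=\min(w_kp,x)$. Since $u$ is nondecreasing on $[0,\infty)$, we have $Eu(x+s\xi_k)\le Eu(x+s\tilde\xi_k)\le u(x)$. By \eqref{solv}, the first term of \eqref{exp2} is then at most
\[
C\lambda_k(w_kp-s)\le C\ell_kq/M_k=C2^{-k}q=o(q).
\]
The second term is at most $o(q)$ by \eqref{insure}. This proves the claim. In view of \eqref{AD} and \eqref{Dlow}, Lemma \ref{lem:test}(a) gives $\cT u=u$.

{\bf Step 5: the market offers every bet.} Let $u\in\cS$ satisfy $\cT u=u$, and let $0<s\le x$. Take
\[
\pi_k=p\,(e_1+M_{k-1}e_n),\qquad p=s/w_k .
\]
For $1\le j<k$, the jumps of $\pi_k'R$ coming from $\nu_j$ equal $pw_j(\xi_j+\xi_j^-M_{k-1}/M_j)\ge0$. For $j\ge k$ they are at least $-pw_j\ge-s$. Those coming from $\nu_\sharp$ are nonnegative, and so are those from $\nu_0$ when $k$ is large. Hence $\pi_k\in\Pi(x)$ and $L_{k-1}\le p<L_k$ for large $k$.

Here $q=M_{k-1}p=sm_k\lambda_k/\kappa\le s\lambda_k$. Since $\psi(y_1+y_2)\le4\psi(y_1)+4\psi(y_2)$, we get from \eqref{facts} and \eqref{premium} that
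\[
D(\pi_k)\le4\int\psi(pz_1)\,\nu(dz)+4\kappa q\le C(p\ell_k+1+q)=O(\lambda_k).
\]
The second term of \eqref{exp2} vanishes. So Lemma \ref{lem:test}(b), with $d_k=\lambda_k$, gives
\[
\limsup_{k\to\infty}Eu(x+s\xi_k)\le u(x).
\]
Every $\xi\in\Gamma$ is a subsequential limit of $(\xi_k)$, so $u$ is $\Gamma$-excessive.
\end{proof}

\begin{lemma}\label{lem:oneconstr}\sl
Let $n=1$. For every lottery casino $\Gamma(\Lambda)$ there is a market satisfying \eqref{match} with $\cT=\cE_{\Gamma(\Lambda)}$ on $\cG$.
\end{lemma}

\begin{proof}
Take $\tilde\zeta_k\in\Lambda$ having every member of $\Lambda$ as a subsequential limit in law. Put
\[
\zeta_k=(1-1/k)(\tilde\zeta_k\wedge k),\qquad\ell_0=\kappa,\qquad\ell_k=\frac{\ell_{k-1}}{1-E\zeta_k}.
\]
With the scales \eqref{scales}, let $\nu_k$ be $\lambda_k$ times the law of $w_k\zeta_k$, with any mass at $0$ removed. Apply Lemma \ref{lem:match} with $\nu_*=\sum_{k\ge1}\nu_k$ and $a=\kappa$. Since $\int z\,d\nu_k=\ell_k-\ell_{k-1}$ for $k\ge1$, we have $\sum_{j=0}^k\int z\,d\nu_j=\ell_k$.

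Each $\Pi(x)$ contains $[0,\infty)$ and is bounded below, and $D(p)\ge c_0p$ for large $p$. Let $u\in\cS$ and $L_{k-1}\le p<L_k$. The total mass of $\nu_0+\dots+\nu_{k-1}$ is $O(\lambda_{k-1})=O(p/k)$. By \eqref{facts}, the groups $j>k$ contribute $O(1)$ to both $\cA^pu$ and $D(p)$. Thus, uniformly in $x\ge0$ as $p\to\infty$,
\[
\cA^pu(x)=\lambda_kB_{\zeta_k,\,w_kp}\,u(x)+o(p),\qquad D(p)\le p\ell_k+1 .
\]
If $u$ is $\Gamma(\Lambda)$-excessive, the leading term is nonpositive by Lemma \ref{lem:lot} and $\zeta_k\le\tilde\zeta_k$. Then $\cT u=u$ by Lemma \ref{lem:test}(a).

Conversely, if $\cT u=u$, use Lemma \ref{lem:test}(b) with $p=s/w_k\le s\lambda_k$ and $d_k=\lambda_k$. It gives $\limsup_kB_{\zeta_k,s}u(x)\le0$. Hence $B_{\zeta,s}u\le0$ for every $\zeta\in\Lambda$, and $u$ is $\Gamma(\Lambda)$-excessive. Lemma \ref{lem:smooth} and Theorem \ref{thm:casino} complete the proof.
\end{proof}

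Lemma \ref{lem:T}, Theorems \ref{thm:casino} and \ref{thm:one}, and the last two lemmas give the main result.

\begin{theorem}\label{thm:class}\sl
Consider the markets with $n$ risky assets that satisfy {\rm(A)}. The maps $U\mapsto V(\cdot,T-)$ on $\cG$ do not depend on $r,\beta\ge0$, and they are classified as follows.

\medskip
\noindent{\bf Case I: $n=1$.} They are exactly the envelopes $\cE_{\Gamma(\Lambda)}$ of lottery casinos.

\medskip
\noindent{\bf Case II: $n\ge2$.} They are exactly the envelopes $\cE_\Gamma$ of all casinos.

\medskip
\noindent In both cases, for every $\mu$, every positive definite $\Sigma$ and every $\varepsilon>0$, each of these maps is realized by a market satisfying \eqref{match}.
\end{theorem}

\section{The terminal value of the original problem}

We first record a property that separates the two cases of Theorem \ref{thm:class}.

\begin{lemma}\label{lem:linear}\sl
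Let $U\ge0$ be nondecreasing, of at most linear growth, and let $u=\cE_{\Gamma(\Lambda)}U$. Then either $u=U$ or
\[
\liminf_{x\downarrow0}\frac{u(x)-u(0)}x>0 .
\]
\end{lemma}

\begin{proof}
If $u\ne U$, then $U$ is not constant and some $\zeta\in\Lambda$ is not identically zero. Also $u(0)=U(0)$, since lowering an excessive function at $0$ keeps it excessive. Choose $s$ with $Eu(s\zeta)>u(0)$. Staking $x$ on $\xi_{\zeta,s/x}$ gives
\[
u(x)-u(0)\ge(1-e^{-x/s})\big(Eu(s\zeta)-u(0)\big).
\]
\end{proof}

Now let $U=g$ be the payoff \eqref{g}. Its concave hull $\varphi$ is affine on $[0,\widehat x]$ and equals $g$ at $0$ and on $[\widehat x,\infty)$. Here $\widehat x>b$ is the unique zero of the function $xg'(x)-g(x)+g(0)$, which is strictly decreasing on $(b,\infty)$.

\begin{theorem}\label{thm:g}\sl
Let $V$ be the value function for the payoff \eqref{g}.

\noindent{\rm(i)} In every market, the set $\{x:V(x,T-)>g(x)\}$ is either empty or an interval $(0,x_*)$ with $b<x_*\le\widehat x$.

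\noindent{\rm(ii)} Let $x_*\in(b,\widehat x]$ and $d=x_*g'(x_*)/(g(x_*)-g(0))$. For every $n\ge2$ there is a market satisfying \eqref{match} in which
\begin{equation}\label{power}
V(x,T-)=\begin{cases}
g(0)+\big(g(x_*)-g(0)\big)(x/x_*)^d,&0\le x<x_*,\\[1mm]
\frac1\gamma(x-b+K)^\gamma,&x\ge x_* .
\end{cases}
\end{equation}
As $x_*$ varies, $d$ takes every value in $[1,\infty)$, and $d=1$ only for $x_*=\widehat x$.

\noindent{\rm(iii)} If $d>1$, no market with one risky asset has the limit \eqref{power}.
\end{theorem}

\begin{proof}
(i) Put $u=\cT g\le\varphi$. The set $\{u>g\}$ is an open subset of $(0,\widehat x)$. Suppose it is not empty. By \eqref{onebet}, some $\xi\in\Gamma_R$ exceeds some $\eta>0$ with probability $\theta>0$. Excessivity gives
\[
u(x)-g(0)\ge\theta\big(u((1+\eta)x)-g(0)\big).
\]
Iterating, we find $u>g(0)$ on $(0,\infty)$, so $(0,b]\subset\{u>g\}$. It remains to show that $b<y<x$ and $u(x)>g(x)$ imply $u(y)>g(y)$. Take $\xi\in\Gamma_R$ with $Eg(x+x\xi)>g(x)$, and put $\omega=K-b$, so that $g(x)=\frac1\gamma\max(x+\omega,K)^\gamma$.

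{\bf The case $\omega\le0$.} Put $\rho=(y+\omega)/(x+\omega)\in(0,1)$. Then $\rho x\le y$, so the stake $\rho x$ is allowed at $y$. Since $y+\omega+\rho x\xi=\rho(x+\omega+x\xi)$,
\[
u(y)\ge Eg(y+\rho x\xi)\ge\rho^\gamma Eg(x+x\xi)>\rho^\gamma g(x)=g(y).
\]

{\bf The case $\omega>0$.} For $x>b$ and $t\ge0$,
\[
\frac{g(xt)-g(x)}{xg'(x)}=\int_1^t\one_{\{xv>b\}}\Big(\frac{x+\omega}{xv+\omega}\Big)^{1-\gamma}dv .
\]
The integrand is nonincreasing in $x$ when $v>1$ and nondecreasing in $x$ when $v<1$. So the left side is nonincreasing in $x$ for every $t$. Taking $t=1+\xi$ gives $Eg(y+y\xi)>g(y)$.

(ii) The assertions about $d$ follow from the definition of $\widehat x$, continuity, and $d\to\infty$ as $x_*\downarrow b$. Let $\Gamma=\{\xi\ge-1:E(1+\xi)^d\le1\}$. This is a casino by Jensen's inequality. By Minkowski's inequality, $E(x+s\xi)^d\le x^d$ for $0\le s\le x$ and $\xi\in\Gamma$.

The function $y\mapsto g(y^{1/d})$ is constant on $[0,b^d]$ and concave on $[b^d,\infty)$. By the choice of $d$, its tangent at $x_*^d$ passes through $(0,g(0))$. Hence the right side of \eqref{power} majorizes $g$ and is a concave nondecreasing function of $x^d$. It is therefore $\Gamma$-excessive.

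For $0<x<x_*$, it is attained by staking $x$ on the bet for which $1+\xi$ equals $x_*/x$ with probability $(x/x_*)^d$ and $0$ otherwise. So it equals $\cE_\Gamma g$, and Theorem \ref{thm:class} applies.

(iii) This follows from Theorem \ref{thm:one} and Lemma \ref{lem:linear}.
\end{proof}

\begin{remark}\sl
If $d>1$ in \eqref{power}, then $V(x,T-)<\varphi(x)$ on $(0,\widehat x)$. Since $V\ge g$, the function $V(\cdot,t)$ is not concave for $t$ near $T$. The dual transformation of Guan-Li-Xu-Yi (2015) followed by its inverse returns a function that is at least $\varphi$. It therefore overestimates $V$ by an amount that does not vanish at maturity, and the limiting error is the same however small the bound $\varepsilon$ on the jumps is.
\end{remark}

Finally, take $U=\one_{[1,\infty)}$ in \eqref{value}. We call the monotone limit $F(x)=V(x,T-)$ the \textit{goal function} of the market. It is the optimal probability of raising wealth from $x$ to $1$ in vanishing time, and it equals $1$ on $[1,\infty)$. For a casino $\Gamma$, write $F_\Gamma=\cE_\Gamma\one_{[1,\infty)}$.

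For $0<\theta<1/2$, let $H_\theta$ be the continuous solution on $[0,1]$ of
\[
H_\theta(x)=\theta H_\theta(2x)\quad(x\le\tfrac12),\qquad
H_\theta(x)=\theta+(1-\theta)H_\theta(2x-1)\quad(x\ge\tfrac12),
\]
extended by $1$. It is strictly increasing on $[0,1]$ and has derivative zero almost everywhere (Billingsley (1995, Sections 7 and 31)). The bold play theorem of Dubins-Savage (1965, Chapter 5) states that $F_\Gamma=H_\theta$ when $\Gamma$ consists of the single bet equal to $1$ with probability $\theta$ and to $-1$ otherwise. The inequality \eqref{cas} below, and the fact that it characterizes the functions $F_\Gamma$, are also due to them (Chapter 4). We repeat the short argument for our definitions.

\begin{theorem}\label{thm:goal}\sl
{\rm(i)} Let $F:[0,\infty)\to[0,1]$ be continuous and nondecreasing, with $F=1$ on $[1,\infty)$. Then $F$ is the goal function of a market if and only if $F(x)\le x$ and
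\begin{equation}\label{cas}
F\big(a_0+(a_1-a_0)x\big)\ge F(a_0)+F(x)\big(F(a_1)-F(a_0)\big)
\end{equation}
for all $0\le a_0\le a_1\le1$ and $0\le x\le1$. In that case the market can be chosen with any $n\ge2$ and satisfying \eqref{match}.

\noindent{\rm(ii)} Each singular function $H_\theta$ is the goal function of a market with two risky assets, and of no market with one.

\noindent{\rm(iii)} Let $n=1$ and $c=0$. Suppose that $\nu$ is carried by one half-line and has a density asymptotic to $C|z|^{-1-\alpha}$ at $0$, where $C>0$ and $1<\alpha<2$. Then the goal function is $1-(1-x)^{\alpha-1}$ on $[0,1]$.
\end{theorem}

\begin{proof}
Suppose a market has goal function $F$, and $\cT=\cE_\Gamma$ on $\cG$. For $0<\lambda<1$, choose $U\in\cG$ with $\one_{[1,\infty)}\le U\le\one_{[\lambda,\infty)}$. By scaling,
\[
F(x)\le\cT U(x)\le F_\Gamma(x/\lambda),\qquad F_\Gamma(x)\le\cT U(x)\le F(x/\lambda).
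\]
Thus $F=F_\Gamma$ as soon as either function is continuous. Part (ii) now follows from the bold play theorem, Theorem \ref{thm:class} and Lemma \ref{lem:linear}, since $H_\theta(2^{-k})=\theta^k=o(2^{-k})$.

(i) Concavity of $x\wedge1$ gives $F_\Gamma(x)\le x$. The function $F_\Gamma(a_0+(a_1-a_0)\,\cdot)-F_\Gamma(a_0)$ is excessive and majorizes $(F_\Gamma(a_1)-F_\Gamma(a_0))\one_{[1,\infty)}$. Minimality gives \eqref{cas}.

Conversely, let $\Gamma=\{\xi_x:0<x\le1\}$, where $1+\xi_x$ equals $1/x$ with probability $F(x)$ and $0$ otherwise. These are bets because $F(x)\le x$. Staking $x$ on $\xi_x$ shows that $F_\Gamma\ge F$. For $0<s\le y<1$, put $a_0=y-s$, $a_1=\min(1,a_0+s/x)$ and $\tilde x=s/(a_1-a_0)\in[x,1]$. Then
\[
EF(y+s\xi_x)\le F(a_0)+F(\tilde x)\big(F(a_1)-F(a_0)\big)\le F(y).
\]
So $F$ is excessive and $F=F_\Gamma$. Apply Theorem \ref{thm:class}.

(iii) By symmetry of the calculation, assume that the jumps are positive. Then each $\Pi(x)$ contains $[0,\infty)$ and is bounded below. Jumps above any fixed size contribute $O(p)$ to $\cA^pu$ and $D(p)$. For the others, substitute $y=pz$ and use dominated convergence. As $p\to\infty$, we find that $D(p)/p^\alpha$ has a positive limit, and that $\cA^pu/p^\alpha\to\cA u$ uniformly for each $u\in\cS$. Here $\cA$ generates a centered $\alpha$-stable process $W$ with no negative jumps.

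By Lemma \ref{lem:test}, a function $u\in\cS$ is $\Gamma_R$-excessive exactly when $\cA u\le0$ on $[0,\infty)$. Equivalently, $u(W^x)$ is a supermartingale for every $x$, where $W^x$ is $x+W$ absorbed at $0$. The two-sided exit formula (Bertoin (1996, Theorem VII.8)), with scale function $y^{\alpha-1}$, shows that $W^x$ reaches $[1,\infty)$ with probability $f(x)=1-((1-x)^+)^{\alpha-1}$.

Since $f$ is a hitting probability, $f(W^x)$ is a supermartingale. By optional stopping, the same holds for the shifts $f(a+\cdot)$ with $a\ge0$, and so for the mollifications of $f$. Hence $F_{\Gamma_R}\le f$. Conversely, the mollifications of $F_{\Gamma_R}$ are excessive members of $\cS$ that majorize $\one_{[1,\infty)}$, so they majorize $f$ by optional stopping. As $f$ is continuous, $F_{\Gamma_R}=f$.
\end{proof}

Part (iii) covers the risk-neutral log-stable model of Carr-Wu (2003). Limits strictly between a payoff and its concave hull thus occur in a standard model as well as in the markets of Section 4.

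\section{Conclusions}

We have classified the terminal limits of the optimal investment stopping problem, for payoffs in $\cG$ and L\'evy markets satisfying (A). The limit is always the envelope of a fair or subfair casino. With two or more assets nothing further can be said in general, even if the mean and covariance of returns are known and the jumps are arbitrarily small. With one asset exactly the envelopes of lottery casinos occur. For the option-type payoff, the discontinuity at maturity still occupies at most one interval $(0,x_*)$, but neither the tangency point $\widehat x$ nor concavity is preserved. In financial terms, fair prices do not guarantee a manager near a deadline access to fair gambles, because the cost of staying solvent can act as an arbitrary house edge. We have not studied the regularity of the exercise boundaries before maturity in these markets.

\begin{thebibliography}{99}

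\bibitem{AS} J.-P. Ansel and C. Stricker, Couverture des actifs contingents et prix maximum, \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 30 (1994), 303--315.

\bibitem{Be} J. Bertoin, \textit{L\'evy Processes}, Cambridge University Press, 1996.

\bibitem{BCX} B. Bian, X. Chen and Z. Q. Xu, Utility maximization under trading constraints with discontinuous utility, \textit{SIAM J. Financial Math.} 10 (2019), 243--260.

\bibitem{Bi} P. Billingsley, \textit{Probability and Measure}, 3rd ed., Wiley, 1995.

\bibitem{Br} S. Browne, Reaching goals by a deadline: digital options and continuous-time active portfolio management, \textit{Adv. Appl. Probab.} 31 (1999), 551--577.

\bibitem{Ca} J. N. Carpenter, Does option compensation increase managerial risk appetite?, \textit{J. Finance} 55 (2000), 2311--2331.

\bibitem{CW} P. Carr and L. Wu, The finite moment log stable process and option pricing, \textit{J. Finance} 58 (2003), 753--777.

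\bibitem{DKQW} M. Dai, S. Kou, S. Qian and X. Wan, Nonconcave utility maximization with portfolio bounds, \textit{Management Sci.} 68 (2022), 8368--8385.

\bibitem{Do} W. Doeblin, Sur l'ensemble de puissances d'une loi de probabilit\'e, \textit{Studia Math.} 9 (1940), 71--96.

\bibitem{DS} L. E. Dubins and L. J. Savage, \textit{How to Gamble If You Must: Inequalities for Stochastic Processes}, McGraw-Hill, 1965.

\bibitem{GLXY} C. Guan, X. Li, Z. Xu and F. Yi, Optimal investment stopping problem with nonsmooth utility in finite horizon, arXiv:1507.00934 (2015).

\bibitem{Ka} C. Kardaras, No-free-lunch equivalences for exponential L\'evy models under convex constraints on investment, \textit{Math. Finance} 19 (2009), 161--187.

\bibitem{LSZ} K. Larsen, H. M. Soner and G. \v{Z}itkovi\'c, Facelifting in utility maximization, \textit{Finance Stoch.} 20 (2016), 99--121.

\bibitem{Nu} M. Nutz, Power utility maximization in constrained exponential L\'evy models, \textit{Math. Finance} 22 (2012), 690--709.

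\bibitem{PS} V. C. Pestien and W. D. Sudderth, Continuous-time casino problems, \textit{Math. Oper. Res.} 13 (1988), 364--376.

\bibitem{Ph} H. Pham, \textit{Continuous-time Stochastic Control and Optimization with Financial Applications}, Springer, 2009.

\bibitem{QY} S. Qian and C. Yang, Non-concave utility maximization with transaction costs, arXiv:2307.02178 (2023).

\bibitem{Sa} K. Sato, \textit{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

\end{thebibliography}

\end{document}
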